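# Global multivariable optimisation via classical Extremum Seeking: a Lyapunov function and the critical growth of the cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical extremum seeking loop with a high-pass filter is usually regarded as semi-global: unless the cost is globally Lipschitz, its gain is reduced as the set of initial conditions grows. We prove that no such reduction is needed if the filter starts at, or above, a reading of the cost. One tuning, with an arbitrary gain, then gives practical convergence from every point of $\mathbb R^n$. The cost may be non-smooth, noisy, and have local minima, provided it stays close to a function whose Hessian is bounded or grows slowly. The proof replaces averaging with an exact Lyapunov identity. We also find where this behaviour ends. For $n\ge2$ and the cost $(1+|x|^2)^{p/2}$, some sum of sinusoids makes the loop global from such a reading if and only if $p\le 2+1/(n-1)$.

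## I. Introduction

Extremum Seeking (ES) minimises an unknown cost by adding a periodic *dither* to the optimisation variable and correlating it with the measured cost. Its stability theory rests on averaging, which gave local results in [2] and semi-global practical ones in [3]. The ability of a finite dither to overcome local minima is studied in [4], [5]. A recent analysis of the scalar unfiltered loop avoids averaging theorems, but its gain still depends on the size of the initial set [6].

Mimmo, Marconi and Notarstefano [1] examined which features of the cost restrict the gain. They considered scalar costs within a distance $A$ of a strictly quasi-convex function. They showed that, with a High-Pass Filter (HPF), the admissible gain depends on the Lipschitz constant of the cost on the region of interest, but not on its magnitude. They also stated a global result for globally Lipschitz costs, a class that excludes even quadratic functions.

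Beyond that class, the global multivariable results known to us change the algorithm. They use a state-dependent dither amplitude [7], [8], Lie-bracket schemes with nonlinear demodulation [9], or a sliding-mode search [10], and they typically require a bounded Hessian. The classical loop appears at first to be a poor candidate. Its discrete-time version diverges on $x^2$ from large initial states when the filter starts between zero and half of the cost [8, Proposition 1].

This paper makes three contributions on the unmodified continuous-time loop, in any dimension.

First, we show that the loop has an explicit Lyapunov function: the filter state plus a logarithmic barrier on a shifted epigraph of the cost. Its derivative is given by an identity that holds for every gain and every dither.

Second, we prove global practical convergence, with bounds on the overshoot, the residual error and the settling time. The tuning involves neither the initial state, nor the magnitude of the cost, nor its Lipschitz constant. The gain need not be small.

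Third, we show that the admissible growth of the cost has a sharp threshold that depends on the dimension. With a suitable dither the Hessian may grow as the power $1/n$ of the gradient. For any larger power, every sum of sinusoids that explores more than one direction produces a finite escape time, whatever the tuning.

Section II formulates the problem, Section III states the results, and Section IV applies them to two families of costs. Section V concludes. All proofs not given in the text are in the Appendices.

## II. Problem Formulation

Let $h:\mathbb R^n\to\mathbb R$ be a continuous unknown cost and let $\nu(t)$ be a measurable noise. The HPF-ES scheme of [1], [3], with a vector dither $u$, is

$$
\begin{aligned}
\dot x&=-\gamma\,(y-\bar y)\,u(t), & x(t_0)&=x_0,\\
\dot{\bar y}&=\gamma\,(y-\bar y), & \bar y(t_0)&=\bar y_0,
\end{aligned}
\tag{1}
$$

where $y=h(x+\delta u(t))+\nu(t)$ and $\gamma,\delta>0$. Our statements concern every maximal Carathéodory solution. The assumptions involve an exponent $q\in[0,1/2]$.

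**Assumption 1.** There exist a radially unbounded $C^2$ function $m$ and constants $A\ge0$, $H>0$ such that, for all $x$ and $t$,

1. $|h(x)-m(x)|+|\nu(t)|\le A$;
2. $\|\nabla^2m(x)\|\le H\,(1+|\nabla m(x)|)^q$.

We write $m^\star:=\min m$ and

$$
\rho(r):=\sup\{m(x)-m^\star:\ |\nabla m(x)|\le r\}\in[0,\infty].
$$

**Assumption 2.** The function $m$ has a single critical point $x^\star$, and $\liminf_{|x|\to\infty}|\nabla m(x)|>0$.

**Remark 1.** Item 1 follows [1]: $h$ may have any number of local minima, whose depth is limited by $A$. For $q=0$, item 2 asks for a bounded Hessian. For $q>0$ it is a generalised smoothness condition of the type studied in [11]. No convexity is required. Assumption 2 implies $\rho(r)\to0$ as $r\to0$ and is used only to convert bounds on $m$ into bounds on $|x-x^\star|$. Unlike in the scalar setting of [1], saddle points of $h$ must then be absorbed in $A$.

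**Assumption 3.** The dither is $1$-periodic, has zero mean, satisfies $|u|\le1$, and has total variation at most $U$ over a period. There is $\sigma\in(0,1]$ such that

$$
\int_I|v^\top u(t)|\,dt\ \ge\ \sigma|I|^{1/q}
\tag{2}
$$

for all unit vectors $v$ and all intervals $I$ of length $|I|\le1$. For $q=0$, (2) is required only for $|I|=1$, with right-hand side $\sigma$.

**Proposition 1.**

a) Every $1$-periodic zero-mean dither of bounded variation, with $|u|\le1$ and components linearly independent in $L^1(0,1)$, satisfies Assumption 3 with $q=0$.

b) The usual dither $u_i=n^{-1/2}\sin(2\pi k_it)$, with distinct positive integers $k_i$, satisfies it with $q=1/(2n)$.

c) For each $n\ge2$, some trigonometric polynomial satisfies it with $q=1/n$. For $n=2$ one can take $u=(\cos2\pi t,\sin2\pi t)$.

Appendix I proves this proposition.

We say that (1) solves the *global extremum seeking* problem with a given dither if the following holds. For every $\epsilon>0$ there are $\gamma,\delta$ such that, for all $t_0$ and $x_0$, the solutions with $\bar y_0=h(x_0)$ are bounded and satisfy $\limsup_{t\to\infty}|x(t)-x^\star|\le\epsilon$. This initialisation needs one measurement, taken before the dither is switched on.

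### A. Comments on averaging-based analyses

Averaging compares (1) with a gradient-like flow, and the comparison is not uniform in $x_0$. Take $h=|x|^2$, $\nu=0$ and a $C^1$ dither that never vanishes. Then $\dot{\bar y}=-u^\top\dot x/|u|^2$. After an integration by parts, the change of $\bar y$ over a period is at most a constant times $\max|x|$.

Theorem 1 below gives $\max|x|=O(|x_0|)$ for large $|x_0|$. Since $\bar y_0=|x_0|^2$, the state needs a time of order at least $|x_0|$ to settle. The average system settles in a time of order $\ln|x_0|$. A global proof therefore cannot rest on the closeness of the two systems.

## III. The HPF-ES Algorithm without Averaging

Throughout this section Assumptions 1 and 3 hold with the same $q$, except in Theorem 2. Put $\bar\gamma:=\max\{1,\gamma\}$ and

$$
K:=\frac4\sigma,\qquad \eta:=\frac1{24K\bar\gamma},\qquad d^\star:=\frac{\sigma\eta}{8(1+U)}=\frac{\sigma^2}{768\,\bar\gamma\,(1+U)} .
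$$

The only tuning condition is that, for some number $d$,

$$
\frac A\delta+H\delta\ \le\ d\ \le\ d^\star .
\tag{3}
$$

The letter $C$ denotes positive constants that depend only on $\sigma$, $U$ and $\bar\gamma$.

Along a solution let $g:=\nabla m(x)$, $\ell:=1+|g|$, and

$$
z:=1+\frac{\bar y-m(x)}\delta,\quad e:=\frac{y-\bar y}\delta,\quad b:=1+g^\top u,\quad w:=b-z,\quad D:=e-w .
$$

On the set $z>0$ define

$$
V:=\bar y-m^\star-\delta\ln z=m(x)-m^\star+\delta\,\psi(z),\qquad \psi(z):=z-1-\ln z\ge0 .
\tag{4}
$$

The first expression has the form of the logarithmic barrier of interior-point methods. The function $\psi$ is familiar from Volterra's population models.

**Lemma 1.** *Let (3) hold. Along the solutions of (1),*

$$
\dot z=\gamma\,b\,e,\qquad |D|\le d\,\ell^q,\qquad |\dot g|\le\gamma d\,\ell^q|e|,
\tag{5}
$$

*and, wherever $z>0$,*

$$
\dot V=-\gamma\delta\,\frac{e\,w}{z}=-\frac{\gamma\delta}{2z}\left(e^2+w^2-D^2\right).
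\tag{6}
$$

The lemma is proved in Appendix II. The only positive term in (6) comes from $D$, which collects curvature, local minima and noise. A steep slope does no harm by itself.

Two facts remain to be shown: the state keeps away from the barrier, and the negative terms prevail over a period.

**Lemma 2.** *Let (3) hold and $z(t_0)\ge0$. There is $t_1\in[t_0,t_0+C/\gamma]$ such that:*

*a) the solution exists on $[t_0,t_1]$, and there $z\ge-\eta\ell^q$ and $|x-x_0|+|\bar y-\bar y_0|\le C\delta$;*

*b) $z\ge\eta\ell^q$ for all $t\ge t_1$ at which the solution exists.*

**Lemma 3.** *Let (3) hold, and let $I$ be a closed interval of length one on which $z\ge\eta\ell^q$. Put*

$$
Q:=\int_I\frac{e^2+w^2}{z}\,dt,\qquad \Lambda:=\max_I\ell .
$$

*Then $\min_Iz\le Q+2\Lambda$. Moreover:*

*a) if $\Lambda\ge3K$, then $Q\ge\sigma\Lambda^{1-q}$;*

*b) if $\Lambda\le3K$, then $|g|^2+\psi(z)\le CQ$ throughout $I$.*

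These lemmas are proved in Appendices III and IV. They lead to the main result.

**Theorem 1.** *Let Assumptions 1 and 3 hold, let $\gamma>0$, and let (3) hold. For arbitrary $t_0$, $x_0\in\mathbb R^n$ and*

$$
\bar y_0\ge m(x_0)-\delta,
\tag{7}
$$

*every solution of (1) exists for all $t\ge t_0$. With $W:=\bar y_0-m^\star+2\delta$ and $R:=\rho(Cd)+C\delta d^2$, the following hold.*

*a) For all $t\ge t_0$, $\ m(x(t))-m^\star+|\bar y(t)-m^\star|\le C(W+R)$.*

*b) For all $t\ge t_0+CW/(\gamma\delta d^2)$, $\ m(x(t))-m^\star\le R$.*

*c) If $q=0$ and $|\nabla m|^2\ge2\mu(m-m^\star)$ for some $\mu>0$, then*

$$
m(x(t))-m^\star\le\frac{Cd^2}{\mu}\qquad\forall\,t\ge t_0+\frac{C}{\gamma\delta\mu}\Big(\sqrt{\mu W}+\ln\frac1d\Big).
$$

The theorem is proved in Appendix V. Since (3) implies $A\le\delta$, any noisy reading of $h(x_0)$ satisfies (7), and so does any larger number. For a quadratic cost, the time in c) is linear in $|x_0-x^\star|$, which agrees with the lower bound of Section II-A.

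**Corollary 1.** *Let Assumptions 1–3 hold. For all $\gamma,\epsilon>0$ there is $d_\epsilon>0$ with the following property. If $A/\delta+H\delta\le d_\epsilon$, every solution satisfying (7) is bounded and $\limsup_{t\to\infty}|x(t)-x^\star|\le\epsilon$. In particular, for $A=0$ the scheme (1) solves the global extremum seeking problem with any prescribed gain.*

Indeed, $R\le\rho(Cd)+Cd^3/H\to0$ as $d\to0$, and the sublevel sets of $m$ shrink to $x^\star$.

By Proposition 1, Theorem 1 reaches $q=1/n$ for $n\ge2$. The next result shows that this exponent cannot be increased, even for smooth, strongly convex, noiseless costs.

**Theorem 2.** *Let $n\ge2$, $\nu=0$, and*

$$
h(x)=\lambda(1+|x|^2)^{p/2},\qquad \lambda>0,\qquad p>2+\frac1{n-1}.
$$

*Let $u$ be of class $C^{n-1}$ near $t_0$, with $u(t_0)$ and $\dot u(t_0)$ linearly independent. Then, for all $\gamma,\delta>0$ and $c_0\in\mathbb R$, there is $x_0$ such that the solution of (1) with $\bar y_0=h(x_0)+c_0$ has a finite escape time.*

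This theorem is proved in Appendix VI.

**Remark 2.** Some condition on $\bar y_0$ is necessary in Theorem 1. The end of Appendix VI shows that, for $h=|x|^2$ and any fixed $\bar y_0$, some solutions escape in finite time. Theorem 2, in turn, concerns a filter started at the measured cost plus a constant. It does not exclude a larger range of $p$ for offsets that grow with $x_0$.

## IV. Examples

### A. The critical power

**Corollary 2.** *Let $n\ge2$, $p\ge2$, $\nu=0$ and $h=(1+|x|^2)^{p/2}$. There is a trigonometric polynomial $u$ with which (1) solves the global extremum seeking problem if and only if*

$$
p\le2+\frac1{n-1}.
$$

*Proof.* The Hessian of $h$ has order $(1+|x|)^{p-2}$, while $1+|\nabla h|$ has order $(1+|x|)^{p-1}$. The condition on $p$ is equivalent to $(p-2)/(p-1)\le1/n$. Under it, Assumptions 1 and 2 hold with $m=h$, $A=0$ and $q=1/n$. Proposition 1c) and Corollary 1 then apply.

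Suppose the condition fails. If $u$ takes values in a line, $x$ cannot move across that line and the problem is not solved. Otherwise, by analyticity, $u(t_0)$ and $\dot u(t_0)$ are independent for some $t_0$, and Theorem 2 applies. ∎

Thus cubic growth is the limit in the plane, and the power $5/2$ is the limit in $\mathbb R^3$. Quadratic growth is the fastest that is admissible in all dimensions.

### B. Local minima of arbitrary depth

In practice the integrator has its own gain, so that $\dot x=-k\gamma(y-\bar y)u$ with $k>0$. This removes the restriction that (3) places on $A$ and $\delta$.

**Corollary 3.** *Let Assumptions 1 and 3 hold with $q=0$, and let $|\nabla m|^2\ge2\mu(m-m^\star)$. Let $A\ge0$ and $\gamma,\delta>0$ be arbitrary, and take $k\le d^\star/(A/\delta+H\delta)$. Then every solution with $\bar y_0\ge m(x_0)-A$ is bounded and*

$$
\limsup_{t\to\infty}h(x(t))-\min h\ \le\ 2A+\frac C\mu\Big(\frac A\delta+H\delta\Big)^2 .
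$$

*Proof.* The pair $(x,k\bar y)$ solves (1) for the cost $kh$ and the noise $k\nu$, whose constants are $kA$, $kH$ and $k\mu$. Apply Theorem 1 with $d=k(A/\delta+H\delta)$. Condition (7) holds because $kA\le\delta$. ∎

For $A>0$, the choice $\delta=\sqrt{A/H}$ gives an error of at most $CAH/\mu$ from every initial point. This covers any positive definite quadratic plus any bounded continuous ripple, however steep.

## V. Conclusions

The high-pass filter of the classical ES loop does more than remove the offset of the cost. Started at or above a reading of the cost, it confines the state to a region where (4) is a Lyapunov function. This gives global convergence in every dimension, with a tuning independent of the Lipschitz constant, up to the critical growth $2+1/(n-1)$. The results concern static maps in continuous time, without an additional low-pass filter. The constant $d^\star$ has not been optimised.

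## References

[1] N. Mimmo, L. Marconi, G. Notarstefano, "Uniform non-convex optimisation via Extremum Seeking," arXiv:2206.02313, 2022.

[2] M. Krstić, H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, 2000.

[3] Y. Tan, D. Nešić, I. Mareels, "On non-local stability properties of extremum seeking control," *Automatica*, vol. 42, 2006.

[4] Y. Tan, D. Nešić, I. Mareels, A. Astolfi, "On global extremum seeking in the presence of local extrema," *Automatica*, vol. 45, 2009.

[5] S. Wildhagen, S. Michalowsky, J. Feiling, C. Ebenbauer, "Characterizing the learning dynamics in extremum seeking," arXiv:1809.04532, 2018.

[6] I. Karafyllis, M. Krstić, "On the existence of periodic solutions with applications to extremum-seeking," arXiv:2602.13615, 2026.

[7] C. K. Lauand, S. Meyn, "Markovian foundations for quasi-stochastic approximation with applications to extremum seeking control," arXiv:2207.06371, 2022.

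[8] C. K. Lauand, S. Meyn, "Stabilization and acceleration of single-observation gradient-free optimization via state-dependent exploration and zig-zag probing," arXiv:2612.16645, 2026.

[9] M. Abdelgalil, J. Poveda, "Initialization-free Lie-bracket extremum seeking in $\mathbb R^n$," arXiv:2401.11319, 2024.

[10] "Dither-free multivariable extremum seeking control via sliding mode and cyclic search," arXiv:2612.14142, 2026.

[11] H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie, "Convex and non-convex optimization under generalized smoothness," *NeurIPS*, 2023.

## Appendix I. Proof of Proposition 1

Item a) holds because $v\mapsto\int_0^1|v^\top u|\,dt$ is a norm.

Suppose now that $u$ is smooth and periodic, and that $u(t),\dots,u^{(j-1)}(t)$ span $\mathbb R^n$ for every $t$. By compactness, $\max_{i<j}|v^\top u^{(i)}(t)|$ is bounded away from zero over all $t$ and unit $v$. Taylor's formula and the equivalence of norms on polynomials of degree less than $j$ give $c_1,c_2>0$ such that

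$$
\int_t^{t+\tau}|v^\top u|\ge c_1\tau^j-c_2\tau^{j+1},\qquad \tau\le1 .
$$

This proves (2) with $q=1/j$ for short intervals. Longer intervals contain a short one of fixed length, so (2) holds for them after reducing $\sigma$.

In b), $v^\top u$ solves a linear constant-coefficient differential equation of order $2n$. If its derivatives of orders $0,\dots,2n-1$ vanish at some time, it vanishes identically, and then $v=0$. Hence $j=2n$ works.

For c) with $n=2l$, apply the same argument to

$$
l^{-1/2}(\cos2\pi t,\sin2\pi t,\dots,\cos2\pi lt,\sin2\pi lt),
$$

whose equation has order $n$.

For $n=2l+1$, the argument shows that

$$
\chi(t):=(l+1)^{-1/2}(1,\cos2\pi t,\sin2\pi t,\dots,\cos2\pi lt,\sin2\pi lt)
$$

has a Wronskian bounded away from zero. Let $\Theta(t)$ rotate the first two coordinates by the angle $2\pi t$, and put $u(t):=\Theta(t)\chi(Mt)$ with an integer $M\ge2$. All frequencies of $u$ are non-zero, so its mean vanishes. Moreover, $M^{-i}u^{(i)}(t)=\Theta(t)\chi^{(i)}(Mt)+O(1/M)$ uniformly in $t$, for $i<n$. For large $M$ the Wronskian of $u$ never vanishes, and $j=n$ works. ∎

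## Appendix II. Proof of Lemma 1

We first record an estimate of a kind that is standard under generalised smoothness (cf. [11]):

$$
H|x'-x|\le\tfrac12\ell(x)^{1-q}\ \Longrightarrow\ |\nabla m(x')-\nabla m(x)|\le2H\ell(x)^q|x'-x| .
\tag{8}
$$

Move along the segment from $x$ to $x'$. As long as $\ell\le2\ell(x)$, the Hessian is bounded by $\sqrt2H\ell(x)^q$, so the gradient changes by at most $\ell(x)/\sqrt2$. Hence $\ell$ never reaches $2\ell(x)$, and (8) follows.

Since $H\delta\le1/2$, integrating (8) gives

$$
|m(x+\delta v)-m(x)-\delta g^\top v|\le H\delta^2\ell^q\qquad\text{for }|v|\le1 .
\tag{9}
$$

For a unit $v$ with $g^\top v=-|g|$, this yields $m^\star\le m(x)-\delta(\ell-1)+\delta\ell/2$. We shall use it in the form

$$
\delta\ell\le2\,(m(x)-m^\star+\delta).
\tag{10}
$$

By definition, $D=(y-m(x))/\delta-g^\top u$. Thus (9) gives $|D|\le A/\delta+H\delta\ell^q\le d\ell^q$.

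System (1) reads $\dot x=-\gamma\delta eu$, $\dot{\bar y}=\gamma\delta e$. Therefore $|\dot g|\le H\ell^q\gamma\delta|e|\le\gamma d\ell^q|e|$ and $\dot z=\gamma e+\gamma e\,g^\top u=\gamma be$. Finally,

$$
\dot V=\gamma\delta e-\delta\,\frac{\gamma be}{z}=-\gamma\delta\,\frac{ew}{z},\qquad 2ew=e^2+w^2-D^2 .\qquad∎
$$

## Appendix III. Proof of Lemma 2

Condition (3) implies $d\le\eta\le1/6$ and $20K^2\gamma d\le1$. Introduce

$$
\zeta:=z\ell^{-q},\qquad B:=b\ell^{-q},\qquad E:=e\ell^{-q},
$$

and the clock $s$ defined by $ds=\ell^q\,dt$.

*Step 1: excitation for a frozen gradient.* Let $g_0\in\mathbb R^n$, $\ell_0:=1+|g_0|$ and $\tau_0:=\min\{1,K\ell_0^{-q}\}$. On every interval $I$ of length $\tau_0$,

$$
\int_I|1+g_0^\top u|\,dt\ge1 .
\tag{11}
$$

If $\tau_0=1$, this follows from the zero mean of $u$. Otherwise $q>0$ and $\ell_0>K\ge4$, so $|g_0|\ge\ell_0/2$. Then (2) gives

$$
\int_I|g_0^\top u|\,dt\ge\sigma|g_0|K^{1/q}/\ell_0\ge\sigma K/2=2,
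$$

and (11) follows.

*Step 2: excitation along the solution.* Let $J$ be an interval of $s$-length $2K$ on which $|\zeta|\le1$. We claim that $\int_J|b|\,dt\ge1/2$.

Suppose not, and let $g_0,\ell_0$ be the values of $g,\ell$ at the left end of $J$. From $|e|\le|b|+|z|+|D|\le|b|+2\ell^q$ we get $\int_J|e|\,dt\le5K$. By (5), $|\dot\ell|/\ell\le\gamma d|e|$. Since $5K\gamma d\le\ln2$, we have $\ell\le2\ell_0$ on $J$.

Consequently $J$ has $t$-length at least $\tau_0$, and $|g-g_0|\le10K\gamma d\,\ell_0^q$ on $J$. Applying (11) to a subinterval of length $\tau_0$ gives

$$
\int_J|b|\,dt\ge1-10K\gamma d\,\ell_0^q\tau_0\ge1-10K^2\gamma d\ge\tfrac12,
$$

a contradiction.

Since $\int_J|B|\,ds=\int_J|b|\,dt$, the Cauchy–Schwarz inequality gives $\int_JB^2ds\ge1/(8K)$. Any interval of $s$-length $S$ on which $|\zeta|\le1$ contains $\lfloor S/2K\rfloor$ non-overlapping intervals of this kind. On it, therefore,

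$$
S\le16K^2\int B^2ds+2K .
\tag{12}
$$

*Step 3: drift near the barrier.* Where $|\zeta|\le2\eta$ we have $|E-B|\le|\zeta|+d\le3\eta$. By (5) and $|\dot\ell|/\ell\le\gamma d|e|$,

$$
\frac1\gamma\frac{d\zeta}{ds}\ \ge\ BE-d\,|\zeta||E|\ \ge\ B^2-4\eta|B|-\eta^2\ \ge\ \tfrac12B^2-9\eta^2 .
$$

Integrate and use (12), together with $144K^2\eta^2\le1/4$ and $18K\gamma\eta\le3/4$. On every interval $[t',t'']$ where $|\zeta|\le2\eta$,

$$
\zeta(t'')-\zeta(t')\ \ge\ \frac\gamma4\int B^2ds-\frac34\eta .
\tag{13}
$$

*Step 4: conclusion.* By (13), $\zeta$ cannot descend from $2\eta$ to $\eta$. Thus b) holds if $t_1$ is the first time at which $\zeta\ge2\eta$. If $t_1=t_0$, there is nothing more to prove.

Otherwise consider any interval $[t_0,t]$ on which the solution exists and $\zeta<2\eta$, and let $S$ be its $s$-length. Since $\zeta(t_0)\ge0$, (13) shows that $\zeta$ does not reach $-\eta$ and that $\gamma\int B^2ds\le12\eta$. Then (12) gives $t-t_0\le S\le C/\gamma$. Moreover,

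$$
\gamma\int|e|\,dt=\gamma\int|E|\,ds\le\Big(\gamma S\cdot\gamma\!\int B^2ds\Big)^{1/2}+3\eta\gamma S\le C .
$$

Hence $x$ and $\bar y$ move by at most $C\delta$. The solution cannot escape before $\zeta$ reaches $2\eta$, and this happens within a time $C/\gamma$. ∎

## Appendix IV. Proof of Lemma 3

On $I$ we have $|b|\le\Lambda$ and $z\ge\eta$. Since $w^2/z\ge z-2b$, it follows that $\min_Iz\le Q+2\Lambda$. Below, $\operatorname{osc}$ denotes the diameter of the range on $I$. From (6),

$$
\operatorname{osc}V\le\gamma\delta Q/2 .
\tag{14}
$$

*Item a).* Choose $t_*\in I$ with $\ell(t_*)=\Lambda$ and put $g_*:=g(t_*)$. Note that $\sigma\Lambda\ge12$.

Suppose first that $|g-g_*|\le\sigma\Lambda/8$ on $I$. Write $f_-:=\max\{-f,0\}$. The zero mean of $u$ and (2) give $\int_I(g_*^\top u)_-\,dt\ge\sigma(\Lambda-1)/2$. Hence

$$
\int_Ib_-\,dt\ge\frac{\sigma(\Lambda-1)}2-1-\frac{\sigma\Lambda}8\ge\frac{\sigma\Lambda}4 .
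$$

Where $b<0$ we have $w^2/z=(z+|b|)^2/z\ge4|b|$. Thus $Q\ge\sigma\Lambda\ge\sigma\Lambda^{1-q}$.

Otherwise, by (8), some $t'\in I$ satisfies

$$
H|x(t')-x(t_*)|\ge\sigma\Lambda^{1-q}/16 .
\tag{15}
$$

We show that such a displacement forces $Q$ to be large. Since $\dot x=-u\,\dot{\bar y}$, an integration by parts gives

$$
|x(t')-x(t_*)|\le(1+U)\operatorname{osc}\bar y .
$$

Where $z\ge2\Lambda$ we have $|b|\le|w|$, so $|\dot z|/z\le\gamma|ew|/z$. Hence $\operatorname{osc}\ln\max\{z,2\Lambda\}\le\gamma Q/2$. As $z\ge\eta$,

$$
\operatorname{osc}\ln z\le\gamma Q/2+\ln(2\Lambda/\eta).
$$

Now use $\bar y=V+m^\star+\delta\ln z$, together with (14), (15) and $H\delta\le d$:

$$
\frac{\sigma\Lambda^{1-q}}{16}\le(1+U)\,d\,\Big(\gamma Q+\ln\frac{2\Lambda}\eta\Big).
$$

Because $q\le1/2$, we have $\ln(2\Lambda/\eta)\le\sqrt{2\Lambda/\eta}\le\sqrt{2/\eta}\,\Lambda^{1-q}$. Condition (3) gives $(1+U)d\sqrt{2/\eta}\le\sigma/32$ and $32(1+U)d\gamma\le1$. Hence $Q\ge\sigma\Lambda^{1-q}$.

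*Item b).* Here $|b|,|g|\le3K$. From $\frac{d}{dt}\sqrt z=\gamma be/(2\sqrt z)$ we get $\operatorname{osc}\sqrt z\le C\sqrt Q$, so $\max_Iz\le C(1+Q)$. If $Q\ge1$, the claim follows from $\psi(z)\le z+\ln(1/\eta)$.

If $Q\le1$, then $z\le C$ and $\int_I(e^2+w^2)\,dt\le CQ$. By (5), $\operatorname{osc}z+\operatorname{osc}g\le C\sqrt Q$. Fix $t'\in I$ and freeze $z$ and $g$ at $t'$ in $w=1-z+g^\top u$. This gives

$$
CQ\ge\int_I\big(1-z(t')+g(t')^\top u(t)\big)^2dt\ge(1-z(t'))^2+\sigma^2|g(t')|^2,
$$

where we used the zero mean of $u$ and (2). Finally, $\psi(z)\le(z-1)^2/z\le(z-1)^2/\eta$. ∎

## Appendix V. Proof of Theorem 1

Condition (7) means $z(t_0)\ge0$, so Lemma 2 applies. Note also that $W\ge\delta$.

*Initial phase.* On $[t_0,t_1]$ we have $m(x)=\bar y+\delta(1-z)\le\bar y_0+C\delta+\eta\delta\ell$. By (10) and $2\eta\le1/2$, this gives $m(x)-m^\star\le CW$. Also $|\bar y-m^\star|\le CW$ there, and $V(t_1)\le CW$ by (4).

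*Existence.* For $t\ge t_1$, Lemma 2b), (5), (6) and (10) give

$$
\dot V\le\frac{\gamma\delta d^2\ell^q}{2\eta}\le\frac{\gamma d^2}{\eta}(V+\delta)\le V+\delta .
$$

The sublevel sets of $V$ are bounded, because $m$ is radially unbounded and $z\le2\psi(z)+2$. Hence the solution exists for all $t\ge t_0$, and $V\le CW$ on $[t_1,t_1+1]$.

*One period.* Take $I=[t,t+1]$ with $t\ge t_1$. Then $\int_ID^2/z\,dt\le d^2\Lambda^q/\eta$.

- If $\Lambda\ge3K$, Lemma 3a) and $q\le1-q$ bound this by $d^2Q/(\sigma\eta)\le Q/2$.
- Otherwise it is at most $C_1d^2/2$, where $C_1:=6K/\eta$.

In both cases (6) gives

$$
V(t+1)-V(t)\le-\frac{\gamma\delta}4\,(Q-C_1d^2).
$$

Suppose $Q\le2C_1d^2$. By (3), $2C_1d^2<\sigma$, so Lemma 3a) forces $\Lambda<3K$. Lemma 3b) then gives $|g|\le Cd$ and $\psi(z)\le Cd^2$ on $I$, that is, $V\le R$ on $I$. Consequently, for every $t\ge t_1$,

$$
V(t+1)\le R\qquad\text{or}\qquad V(t+1)\le V(t)-\frac{\gamma\delta Q}8\ \text{ with }\ Q\ge d^2 .
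\tag{16}
$$

*Items a) and b).* For $t'\in[t_1,t_1+1]$ and $i\in\mathbb N$, iterating (16) gives

$$
V(t'+i)\le\max\{R,\ CW-i\gamma\delta d^2/8\}.
$$

Both items follow, since $m(x)-m^\star\le V$, $\ |\bar y-m^\star|\le2V+\delta$ and $t_1+1-t_0\le C/\gamma$.

*Item c).* For $q=0$ we have $m^\star\le m(x-g/H)\le m(x)-|g|^2/(2H)$. Hence $\mu\le H$ and $\delta\mu\le1$. Since $\rho(r)\le r^2/(2\mu)$, it follows that $R\le Cd^2/\mu$.

Put $\phi:=\mu V$, so that $\phi\le|g|^2/2+\psi(z)$. We claim that $\phi\le C(Q+Q^2)$ on $I$. For $\Lambda\le3K$ this is Lemma 3b). For $\Lambda\ge3K$ we have $Q\ge\sigma\Lambda\ge12$ and $\min_Iz\le CQ$. Thus $\phi\le CQ^2$ at some time of $I$, and (14) extends the bound to all of $I$.

The second alternative in (16) now implies

$$
\phi(t+1)\le\phi(t)-\frac{\gamma\delta\mu}{C}\min\{\phi(t),\sqrt{\phi(t)}\}.
$$

While $\phi\ge1$, each such period lowers $\sqrt\phi$ by at least $\gamma\delta\mu/(2C)$. Afterwards each multiplies $\phi$ by at most $\exp(-\gamma\delta\mu/C)$. So, along each sequence $t'+i$, the level $\phi\le\max\{\mu R,d^2\}$ is reached within the stated time. By (16), it is then preserved. ∎

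## Appendix VI. Proof of Theorem 2

Take $t_0=0$ and fix $T>0$ such that $u$ is $C^{n-1}$ and non-zero on $[0,T]$. Write $a:=|u|$, $a_0:=a(0)$ and $\hat u:=u/a$. Then $\dot{\hat u}\perp\hat u$ and $\dot{\hat u}(0)\ne0$. In this appendix $F$ is a large parameter, $o(\cdot)$ refers to $F\to\infty$, and the constants $c,C>0$ may depend on all the data except $F$.

*Step 1: the initial point.* We place $x_0$ where the dither stays nearly tangent to the level set. Let $v_1:=\dot{\hat u}(0)/|\dot{\hat u}(0)|^2$. For $n=2$, put $x_0:=Fv_1$. For $n\ge3$, choose a unit vector $v_0$ orthogonal to $\hat u(0),\dots,\hat u^{(n-2)}(0)$, and put

$$
x_0:=F^\theta v_0+Fv_1,\qquad \max\Big\{1,\frac1{p-2}\Big\}<\theta<n-1 .
$$

The hypothesis on $p$ makes this choice of $\theta$ possible. Let $r:=|x_0|$ and $\kappa:=\frac{\lambda p}2(1+r^2)^{p/2-1}$. In both cases,

$$
\hat u(0)^\top x_0=0,\qquad F=o(\kappa),\qquad \dot{\hat u}(t)^\top x_0=F(1+o(1))\ \text{ uniformly on }[0,2/F].
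\tag{17}
$$

For $n=2$ we used $p>3$. For $n\ge3$ we used $\theta(p-2)>1$ and $F^\theta\dot{\hat u}(t)^\top v_0=O(F^\theta t^{n-2})=o(F)$.

*Step 2: a moving frame.* Suppose that the solution exists on $[0,T]$. Define

$$
\xi:=-\hat u^\top x,\quad x_\perp:=x+\xi\hat u,\quad f:=\dot{\hat u}^\top x_\perp,\quad P:=|x_\perp|^2-r^2,\quad Y:=\bar y-h(x_0).
$$

Then $\xi(0)=P(0)=0$ and $Y(0)=c_0$. From $\dot x=-a\hat u\dot Y$,

$$
\dot\xi=a\dot Y-f,\qquad \dot x_\perp=-f\hat u+\xi\dot{\hat u},\qquad \dot P=2\xi f .
$$

Let $N(t):=\int_0^t(|\xi|+|f|)$. Integrate the second equation, and integrate $\dot Y=(\dot\xi+f)/a$ by parts. This gives

$$
|f-\dot{\hat u}^\top x_0|\le CN,\qquad |Y|\le C(1+|\xi|+N).
\tag{18}
$$

The cost is a convex function of $|x|^2$, and $|x+\delta u|^2=r^2+P+(\xi-\delta a)^2$. Hence $h(x+\delta u)-h(x_0)\ge\kappa[P+(\xi-\delta a)^2]$, and

$$
\dot\xi\ \ge\ \gamma a\kappa\,\big[P+(\xi-\delta a)^2\big]-|f|-C(1+|\xi|+N).
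\tag{19}
$$

*Step 3: $\xi$ becomes large.* Let $t_*$ be the largest $t\le2/F$ with $N(t)\le4$. On $[0,t_*]$, (17) and (18) give $f=F(1+o(1))=o(\kappa)$, and $a=a_0+o(1)$.

Put $\xi_0:=\delta a_0/2$. When $P\ge0$ and $0\le\xi\le\xi_0$, (19) gives $\dot\xi\ge c\kappa$. Since $\dot P=2\xi f$, both $\xi$ and $P$ remain non-negative on $[0,t_*]$. Moreover, $\xi\ge\xi_0$ from a time $C/\kappa=o(1/F)$ onwards.

For $1/F\le t\le t_*$ we therefore have $P\ge\xi_0$, and (19) gives $\dot\xi\ge c\kappa(1+\xi^2)$. This inequality can hold only for a time $\pi/(c\kappa)=o(1/F)$. Thus $t_*<2/F$ and $N(t_*)=4$. Since $\int_0^{t_*}|f|\le3$, we obtain $\int_0^{t_*}\xi\ge1$.

On $[0,t_*]$, (19) also gives $\dot\xi\ge c\kappa\xi^2$ whenever $\xi\ge\xi_1:=3\delta a_0$. Hence

$$
1\le\int_0^{t_*}\xi\,dt\le\frac{2\xi_1}F+\frac1{c\kappa}\ln^+\frac{\xi(t_*)}{\xi_1}.
$$

So $\xi(t_*)\ge\xi_1\exp(c\kappa/2)$. This exceeds $4r+4$ for large $F$, because $\kappa$ grows as a positive power of $r$.

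*Step 4: escape.* For $t\ge t_*$, as long as $\xi\ge\xi(t_*)$ and $\xi\ge N$, we have

$$
|f|\le C(r+N)\le C\xi,\qquad P\ge-r^2\ge-\xi^2/16,\qquad (\xi-\delta a)^2\ge\xi^2/4 .
$$

Then (19) gives $\dot\xi\ge c\xi^2>\dot N$, so both conditions persist. Thus $\xi$ becomes infinite within a time $1/(c\,\xi(t_*))$, hence before $T$. This contradiction proves the theorem. ∎

*The claim in Remark 2.* Let $h=|x|^2$ and $\nu=0$, let $u$ be $C^1$ and non-zero on $[0,T]$, and fix $\bar y_0$. Take $x_0=-F\hat u(0)$ and $Y:=\bar y$, so that $\xi(0)=F$ and $x_\perp(0)=0$. As long as $\xi\ge\max\{F,N\}$, the computation of Step 2 gives $|f|+|Y|\le C\xi$ and $\dot Y\ge\gamma[(\xi-\delta a)^2-Y]$. For large $F$ this yields $\dot\xi\ge c\xi^2>\dot N$, and the solution escapes as in Step 4. ∎
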